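# Asymptotically sharp bounds for matrices of higher order inclusion probabilities in rejective sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruetz and Schnass showed that several identities for Poisson sampling survive as inequalities for rejective sampling. We determine how far this principle extends in the semi-definite order. Suppose that the generating probabilities sum to the sample size, and consider a matrix polynomial of degree $d$ in the inclusion indicators that is positive semi-definite on every subset. We prove that its expectation under rejective sampling is at most $\sqrt{\pi(d+3)}$ times its expectation under Poisson sampling. We then construct designs that require a factor $\sqrt{\pi d}-O(\sqrt{\log d})$, already for matrices of inclusion probabilities. For each individual design we find the best factor up to absolute constants. Finally, if a norm is taken inside the expectation, the optimal worst-case growth changes from $\sqrt d$ to $d$.

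## 1. Introduction

This paper determines the cost of replacing rejective sampling by Poisson sampling in a semi-definite bound. Let $\delta_1,\dots,\delta_K$ be independent Bernoulli variables with means $p_i\in(0,1)$, and let $S=\{i:\delta_i=1\}\subseteq[K]$. Throughout we assume that
$$p_1+\dots+p_K=n\in\mathbb N .$$
The law $\mathbb P$ of $S$ is *Poisson sampling*, and $\mathbb P_n=\mathbb P(\,\cdot\mid |S|=n)$ is *rejective sampling*. Their inclusion probabilities are $p^L=\prod_{i\in L}p_i$ and $\pi_L=\mathbb P_n(L\subseteq S)$. We collect those of order at most $2k$ in the matrices
$$\Sigma^{(k)}=\big(p^{L\cup L'}\big)_{|L|,|L'|\le k}\qquad\text{and}\qquad\Sigma_n^{(k)}=\big(\pi_{L\cup L'}\big)_{|L|,|L'|\le k}.$$
The vector of first order inclusion probabilities is written $\boldsymbol\pi$, while a plain $\pi$ is the circle constant. We write $A\preceq B$ if $B-A$ is positive semi-definite (p.s.d.).

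**Featured Theorem.** *For all $K,n,p$ as above and all $k\ge1$,*
$$\Sigma_n^{(k)}\preceq\sqrt{\pi(2k+3)}\cdot\Sigma^{(k)}.$$
*Conversely, there is an absolute constant $c$ such that for every $k\geq 2$ some design requires a factor of at least $\sqrt{2\pi k}-c\sqrt{\log k}$.*

So the factor can be chosen independently of the population size, the sample size and the weights. It must, however, grow with the order $k$, and both the rate $\sqrt k$ and the leading constant $\sqrt{2\pi}$ are optimal.

We first explain where the question comes from. Section 2 states the results for general matrix polynomials, compares them with earlier work and gives an example from dictionary learning. Section 3 proves the semi-definite bounds, and Appendix A treats norms inside the expectation.

### 1.1 Motivation and setting

Ruetz and Schnass [1] use rejective sampling to model the supports of $n$-sparse signals whose atoms occur with different frequencies. Let $D_S$ be the diagonal matrix with entries $\delta_i$. The analysis of dictionary learning leads to expectations such as $\mathbb E_n[D_SHD_SH^\top D_S]$, and each further term of a Neumann series adds more factors $D_S$.

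Under Poisson sampling these expectations can be computed using independence. The thesis of [1] is that the resulting formulas often remain valid for rejective sampling as inequalities with moderate constants. It is carried out there for expressions involving inclusion probabilities of order two and three. For higher orders, [1, Theorem 2(c)] removes one index at a time, at the price of a factor $(1-\pi_i)^{-1}$ per index.

To ask for the best constant at every order, we say that a scalar or matrix valued function $M$ of $S$ has *degree at most $d$* if
$$M(S)=\sum_{|L|\le d}M_L\prod_{i\in L}\delta_i .$$
Let $\gamma_d(p)$ be the smallest number such that
$$\mathbb E_n[M]\preceq\gamma_d(p)\cdot\mathbb E[M]$$
for all symmetric matrix valued $M$ of degree at most $d$ that are p.s.d. on every subset of $[K]$. Passing to quadratic forms $v^\top Mv$ shows that it suffices to consider scalar functions $h\ge0$.

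Similarly, let $\beta_k(p)$ be the smallest number with $\Sigma^{(k)}_n\preceq\beta_k(p)\,\Sigma^{(k)}$. The quadratic forms of these two matrices are $\mathbb E_n[f^2]$ and $\mathbb E[f^2]$, where $f$ has degree at most $k$. Therefore
$$1\le\beta_k(p)=\max_{f\neq0,\ \deg f\le k}\frac{\mathbb E_n[f^2]}{\mathbb E[f^2]}\le\gamma_{2k}(p).\tag{1}$$

The normalisation $\sum_i p_i=n$ does not restrict the rejective design, since multiplying all odds $p_i/(1-p_i)$ by a common factor leaves $\mathbb P_n$ unchanged. It only fixes the Poisson design used for comparison. We denote the variance of the Poisson sample size by
$$q=\sum_{i=1}^Kp_i(1-p_i).$$

## 2. Main results

We begin with a bound on the probability that a Poisson sample is accepted.

**Lemma 1 (Acceptance probability).** *We have $\mathbb P(|S|=n)\ge\big(2\pi(q+1)\big)^{-1/2}$.*

This is a non-asymptotic, one-sided form of the local limit theorem $\mathbb P(|S|=n)\sim(2\pi q)^{-1/2}$, which underlies Hájek's theory [3]. It gives $\gamma_d(p)\le\sqrt{2\pi(q+1)}$ for every $d$, but this bound can grow with the sample size. Our first theorem removes that growth.

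**Theorem 2 (Semi-definite order bound).** *Let $d\ge1$, and let $M$ have degree at most $d$ and be p.s.d. on every subset of $[K]$. Then*
$$\mathbb E_n[M]\preceq\sqrt{\pi\cdot\min\{d+3,\;2q+2\}}\cdot\mathbb E[M].$$

The next theorem shows how little room there is for improvement.

**Theorem 3 (Lower bounds).**

*(a) There is an absolute constant $c$ such that for every $k\ge2$ some design with $K=2k^2$ and $n=k^2$ satisfies*
$$\beta_k(p)\ge\sqrt{2\pi k}-c\sqrt{\log k}.$$

*(b) For every design and every $k\ge1$,*
$$\beta_k(p)\ge\tfrac1{32}\sqrt{\min\{k,q\}}.$$

Theorems 2 and 3(a) contain the Featured Theorem. Applying (1) with $k=\lfloor d/2\rfloor$ also gives
$$\sqrt{\pi d}-O\big(\sqrt{\log d}\big)\ \le\ \sup_{K,n,p}\gamma_d(p)\ \le\ \sqrt{\pi(d+3)}\qquad(d\ge2).$$
By part (b), every individual design satisfies
$$\gamma_d(p)\asymp\sqrt{1+\min\{d,q\}}$$
with absolute constants. In particular, small or equal weights do not improve the order of growth. The designs in (a) have weights close to $0$ and close to $1$. We do not determine the best leading constant under a restriction on $\|p\|_\infty$, or the exact supremum for a fixed $d$.

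The closest earlier comparison for unequal weights is [2, Lemma 7], which gives the factor $2$ for increasing events, and hence for non-negative increasing functions. It does not apply here, because quadratic forms of p.s.d. matrix polynomials, such as $(\delta_1-\delta_2)^2$, need not be monotone. At order two, [1] proves $\mathbb E_n[\delta\delta^\top]\preceq\boldsymbol\pi\boldsymbol\pi^\top+2D_{\boldsymbol\pi}$, where $D_v$ is the diagonal matrix with diagonal $v$. Cesari and Colomboni [4] show that the non-zero eigenvalues of the correlation matrix lie in $[1,2]$.

For equal weights, Filmus and Mossel [5] show that harmonic polynomials of low degree have nearly the same law under $\mathbb P$ and $\mathbb P_n$. Theorem 2 needs neither equal weights nor harmonicity, and it imposes no relation between $d$ and $n$.

**Example (Neumann series in dictionary learning).** Let $H$ have zero diagonal. The matrix $D_SHD_SH^\top D_S$ is p.s.d. and has degree at most $3$. Computing its Poisson expectation and applying Theorem 2 yields
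$$\mathbb E_n[D_SHD_SH^\top D_S]\preceq\sqrt{6\pi}\,\Big(D_pHD_pH^\top D_p+(D_p-D_p^2)\odot(HD_pH^\top)\Big),$$
where $\odot$ is the entrywise product and $\sqrt{6\pi}<4.35$.

The corresponding result in [1, Corollary 3] is a norm bound in terms of $\boldsymbol\pi$, with leading factor $(1+\|\boldsymbol\pi\|_\infty)(1-\|\boldsymbol\pi\|_\infty)^{-3}$. That factor is smaller when all atoms are rare, but it diverges when even one atom is almost always used. Higher terms of the Neumann series need no new argument, since for symmetric $H$ and every $\ell\ge1$ we get
$$\mathbb E_n\big[(D_SHD_S)^{2\ell}\big]\preceq\sqrt{2\pi(\ell+2)}\cdot\mathbb E\big[(D_SHD_S)^{2\ell}\big].$$

By duality, our bounds also describe designs that imitate Poisson sampling up to a given order.

**Corollary 4.** *Consider the probability measures $\mathbb Q$ on subsets of $[K]$ with $\mathbb Q(L\subseteq S)=p^L$ for all $|L|\le d$. The largest $w$ such that one of them satisfies $\mathbb Q\ge w\,\mathbb P_n$ is $1/\gamma_d(p)$. Hence $w=(\pi(d+3))^{-1/2}$ is always possible, and in the worst case this is optimal up to a factor $1+o(1)$ as $d\to\infty$.*

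For $p_i=1/2$ this is a question about $d$-wise independent bits, which symmetrisation reduces to one variable. There the scale $d^{-1/2}$ is familiar. Benjamini, Gurel-Gurevich and Peled [6, Section 3.3] bound the mass of the middle layer on this scale. Boppana, Håstad, Lee and Viola [7] construct $d$-wise independent laws supported on a residue class of $|S|$, and our proof also uses residue classes. What we add is the treatment of arbitrary weights, where symmetrisation is unavailable, together with the optimal leading constant.

Two features of Theorem 2 cannot be relaxed.

- **Positivity is needed on all subsets.** The quadratic $h=1-(|S|-n)^2/q$ equals $1$ on sets of size $n$, but $\mathbb E[h]=0$.
- **The weights $p$ cannot be replaced by $\boldsymbol\pi$.** Take $K=2$, $n=1$, $p=(\varepsilon,1-\varepsilon)$ and $h=\delta_1(1-\delta_2)$. Then $\mathbb E_n[h]=\pi_1$, whereas Poisson sampling with weights $\boldsymbol\pi$ gives $\pi_1^2$. The ratio is unbounded as $\varepsilon\to0$.

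Finally, Theorem 2 bounds the norm of an expectation. For the expectation of a norm, the optimal growth is different.

**Theorem 5 (Norms inside the expectation).** *If $M$ has degree at most $d$, where $d\ge1$, and takes values in a normed space, then*
$$\mathbb E_n\|M\|\le6d\cdot\mathbb E\|M\|.$$
*Conversely, for every $d\ge1$ there are a design with all $p_i=1/2$ and a non-zero, diagonal, p.s.d. matrix polynomial $M$ of degree at most $d$ whose operator norm satisfies $\mathbb E_n\|M\|\ge\frac d{14}\,\mathbb E\|M\|$.*

## 3. Proof of main results

We first prove Lemma 1, by integrating along a path of steepest descent.

**Proof of Lemma 1.** The probability $c_0=\mathbb P(|S|=n)$ is the constant term of the Laurent polynomial
$$G(z)=z^{-n}\prod_{i=1}^K(1-p_i+p_iz).$$
We construct a curve on which $G$ is positive. For $\rho>0$ and $\theta\in(0,\pi)$ set
$$A(\rho,\theta)=\sum_i\arg\big(1-p_i+p_i\rho e^{\mathrm i\theta}\big),$$
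where each argument lies in $(0,\theta)$. Each summand has a positive derivative in $\rho$. For $0<a<1$ we have
$$0<\arg(1+ae^{\mathrm i\theta})\le\frac{a\theta}{1-a}\qquad\text{and}\qquad\arg(1+a^{-1}e^{\mathrm i\theta})=\theta-\arg(1+ae^{\mathrm i\theta}).$$
Thus $A(\rho,\theta)/\theta$ tends to $0$ as $\rho\to0$ and to $K$ as $\rho\to\infty$, uniformly in $\theta$. Since $0<n<K$, the equation $A(\rho,\theta)=n\theta$ has a unique solution $\rho(\theta)$. This solution is smooth in $\theta$ and stays in a compact subset of $(0,\infty)$. On the curve $z(\theta)=\rho(\theta)e^{\mathrm i\theta}$ we have $G(z(\theta))>0$.

Write $(G(z)-c_0)/z=U'(z)$, where $U$ is a Laurent polynomial with real coefficients. As $\operatorname{Im}(z'(\theta)/z(\theta))=1$, we get
$$\frac{\mathrm d}{\mathrm d\theta}\operatorname{Im}U(z(\theta))=G(z(\theta))-c_0 .$$
Since $U$ is real on $\mathbb R\setminus\{0\}$, the function $\operatorname{Im}U(z(\theta))$ tends to zero at both ends of $(0,\pi)$. Hence
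$$c_0=\frac1\pi\int_0^\pi G(z(\theta))\,\mathrm d\theta .$$

For $\theta<\pi/2$, the arithmetic-geometric mean inequality with weights $(1-p_i)^2$, $2p_i(1-p_i)$ and $p_i^2$ gives
$$|1-p_i+p_i\rho e^{\mathrm i\theta}|^2=(1-p_i)^2+2p_i(1-p_i)\rho\cos\theta+p_i^2\rho^2\ge\rho^{2p_i}(\cos\theta)^{2p_i(1-p_i)}.$$
Multiplying over $i$ and using $\sum_ip_i=n$ yields $G(z(\theta))\ge\cos^q\theta$. So $c_0\ge W_q/\pi$, where $W_q=\int_0^{\pi/2}\cos^q\theta\,\mathrm d\theta$. Finally, the beta integral gives $W_q^2\ge W_qW_{q+1}=\pi/(2q+2)$, which proves the claim. ∎

For Theorem 2 we show that reweighting Poisson sampling by a non-negative polynomial of low degree leaves $|S|$ almost equidistributed modulo small integers. We do this by combining a resampling operator with a polynomial inequality in one variable. This strategy is used systematically by Eskenazis and Ivanisvili [8].

Identify a function $h$ of $\delta$ with its multilinear extension, and for $s\in\mathbb C$ put
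$$T_sh(\delta)=h\big((1-s)\delta+sp\big).$$
If $h$ has degree at most $d$, this is a polynomial of degree at most $d$ in $s$. For $s\in[0,1]$ we have $T_sh(\delta)=\mathbb E[h(\delta')\mid\delta]$, where $\delta'$ arises by redrawing each coordinate independently with probability $s$. The pair $(\delta,\delta')$ is exchangeable, so
$$\mathbb E[g\cdot T_sh]=\mathbb E[h\cdot T_sg].\tag{2}$$
Both sides are polynomials in $s$, so (2) holds for all $s\in\mathbb C$.

For $\psi_t=e^{\mathrm it|S|}$ and $a_i=(1-s)\delta_i+sp_i$ we have
$$T_s\psi_t=\prod_i\big(1-a_i+a_ie^{\mathrm it}\big).\tag{3}$$
If $s\in[0,1]$, the $i$-th factor has squared modulus $1-2a_i(1-a_i)(1-\cos t)$. By concavity, $a_i(1-a_i)\ge sp_i(1-p_i)$. Therefore
$$|T_s\psi_t|\le e^{-sq(1-\cos t)}\qquad\text{for }s\in[0,1].\tag{4}$$
Fourier inversion and the inequality $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$ now give, for every integer $j$ and $s\in(0,1]$,
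$$T_s\mathbf 1_{\{|S|=j\}}\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-sq(1-\cos t)}\,\mathrm dt\le\sqrt{\frac{\pi}{8sq}}.\tag{5}$$
For $s=1$ the left hand side is $\mathbb P(|S|=j)$.

We need two auxiliary results. The first is a weighted Bernstein–Walsh inequality of a standard type, see [9]. We include its proof.

**Lemma 6.** *Let $Q$ be a complex polynomial of degree at most $d$ with $|Q(s)|\le e^{-\Lambda s}$ on $[0,1]$, where $\Lambda\geq0$. Then for every $\tau\in[0,1)$,*
$$|Q(0)|\le\Big(\frac{1+\tau}{1-\tau}\Big)^de^{-\tau\Lambda}.$$

**Proof.** Set $\zeta=(1-\tau)/(1+\tau)$, $b=\zeta/(1+\zeta)^2\le1/4$ and $s(w)=1-b(2+w+w^{-1})$. The function
$$F(w)=w^d\,Q(s(w))\,e^{\Lambda(1-2b(1+w))}$$
is entire. For $|w|=1$ we have $s(w)=1-2b(1+\operatorname{Re}w)\in[0,1]$, and the exponential has modulus $e^{\Lambda s(w)}$. So $|F|\le1$ on the unit circle, and the maximum principle gives $|F(\zeta)|\le1$. Since $s(\zeta)=0$ and $1-2b(1+\zeta)=\tau$, this is the claim. ∎

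The second result bounds the characteristic function of $|S|$ after reweighting. At $t=\pi$ the exponent $d$ can be halved, and this gain is what produces the optimal leading constant.

**Lemma 7.** *Let $h$ be real, of degree at most $d$, with $\mathbb E|h|=1$. Put $\varphi(t)=\mathbb E[h\,e^{\mathrm it|S|}]$. For all $t\in\mathbb R$ and $\tau\in[0,1)$,*
$$|\varphi(t)|\le\Big(\frac{1+\tau}{1-\tau}\Big)^{d}e^{-\tau q(1-\cos t)},\tag{6}$$
$$|\varphi(\pi)|\le\Big(\frac{1+\tau}{1-\tau}\Big)^{d/2}e^{-2\tau q}.\tag{7}$$

**Proof.** By (2),
$$Q(s):=\mathbb E[\psi_t\cdot T_sh]=\mathbb E[h\cdot T_s\psi_t].$$
The first expression shows that $Q$ has degree at most $d$ and that $Q(0)=\varphi(t)$. The second, together with (4), shows that $|Q(s)|\le e^{-sq(1-\cos t)}$ on $[0,1]$. Lemma 6 gives (6).

For $t=\pi$ we instead let $s=(1+e^{\mathrm i\theta})/2$ run over a circle. On this circle,
$$|s|^2=\operatorname{Re}s=\frac{1+\cos\theta}{2}=:y\in[0,1].$$
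The $i$-th factor in (3) is $1-2sp_i$ if $\delta_i=0$, and $-(1-2s(1-p_i))$ if $\delta_i=1$. In both cases its squared modulus is $1-4p_i(1-p_i)y$. Consequently $|Q(s)|^2\le e^{-4qy}$.

Since $Q$ now has real coefficients, $|Q(s)|^2$ is an even trigonometric polynomial of degree at most $d$ in $\theta$. It is therefore a polynomial of degree at most $d$ in $y$, and its value at $y=0$ is $\varphi(\pi)^2$. Applying Lemma 6 with $\Lambda=4q$ and taking square roots gives (7). ∎

**Proof of Theorem 2.** It suffices to treat a scalar function $h\ge0$ of degree at most $d$ with $\mathbb E[h]=1$. Put
$$\lambda=\mathbb E\big[h\,\mathbf 1_{\{|S|=n\}}\big]\qquad\text{and}\qquad R=\sqrt{\frac{2q+2}{d+3}} .$$
By Lemma 1 we have $\mathbb E_n[h]\le\lambda\sqrt{\pi(2q+2)}$, so we need to show $\lambda\le\min\{1,1/R\}$. Clearly $\lambda\le1$, and we may assume $R>1$.

As $h\ge0$, for every integer $r\ge2$ we have
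$$\lambda\le\mathbb E\big[h\,\mathbf 1_{\{|S|\equiv n\ (\mathrm{mod}\ r)\}}\big]\le\frac1r\sum_{j=0}^{r-1}\Big|\varphi\Big(\frac{2\pi j}r\Big)\Big|.\tag{8}$$
We distinguish two cases and use $2q=(d+3)R^2-2$ in both.

*Case $1<R\le9/5$.* Choose $\tau=\sqrt{1-R^{-2}}$. Then $\frac12\log\frac{1+\tau}{1-\tau}\le\frac{\tau}{1-\tau^2}=R^2\tau$, so (7) yields
$$|\varphi(\pi)|\le e^{(dR^2-2q)\tau}=e^{-(3R^2-2)\tau}.$$
Since $3R^2-2=1+3(R^2-1)\ge2\sqrt{3(R^2-1)}$, we have
$$(3R^2-2)\tau\ge2\sqrt3\,\frac{R^2-1}R\ge3(R-1)\ge\log\frac R{2-R}.$$
The last inequality holds because its right hand side is convex on $[1,9/5]$, vanishes at $R=1$, and equals $\log9<12/5$ at $R=9/5$. Thus $|\varphi(\pi)|\le2/R-1$, and (8) with $r=2$ gives $\lambda\le1/R$.

*Case $R>9/5$.* Choose $r=\lceil10R/9\rceil\ge3$, so that $R>\frac9{10}(r-1)$. We claim that
$$(r-1)^2\sin^2(\pi j/r)\ge3j\qquad\text{for integers }1\le j\le r/2 .$$
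For $j=1$ the left hand side increases with $r$ and equals $3$ at $r=3$. For $j\ge2$ we have $r\ge4$, and $\sin(\pi j/r)\ge2j/r$ gives the lower bound $9j^2/4\ge3j$. It follows that
$$q\Big(1-\cos\frac{2\pi j}r\Big)=\big((d+3)R^2-2\big)\sin^2\frac{\pi j}r\ge2.43\,(d+3)j-2 .$$
Now apply (6) with $\tau=3/5$. Since $\log4<1.458$, we obtain
$$|\varphi(2\pi j/r)|\le4^d\,e^{1.2-1.458(d+3)j}\le e^{1.2-4.374j}.$$
Using $|\varphi(2\pi-t)|=|\varphi(t)|$ in (8), we conclude that
$$\lambda\le\frac1r\Big(1+\frac{2e^{1.2}}{e^{4.374}-1}\Big)\le\frac{1.09}r\le\frac{10}{9r}\le\frac1R .\qquad∎$$

For the lower bounds we use a classical kernel. Let $\mathrm{Ch}_m$ be the Chebyshev polynomial of degree $m$. For odd $m$, define $g_m(x)=\pm\mathrm{Ch}_m(x)/(mx)$, with the sign chosen so that $g_m(\sin\theta)=\sin(m\theta)/(m\sin\theta)$. This is an even polynomial of degree $m-1$ with $g_m(0)=1$, and
$$|g_m(x)|\le\min\Big\{1,\frac1{m|x|}\Big\}\ \text{ for }|x|\le1,\qquad|g_m(x)|\le(2|x|)^m\ \text{ for }|x|\ge1.\tag{9}$$

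**Proof of Theorem 3.** **(a)** We construct a polynomial whose square puts almost all of its Poisson mass on a single set of size $n$. Let $n=k^2$, $K=2n$ and $I=[n]$, and set
$$\mu=k-\sqrt{2k\log k}>0,\qquad\varepsilon=\frac\mu K,\qquad p_i=\begin{cases}1-\varepsilon,&i\in I,\\ \varepsilon,&i\notin I.\end{cases}$$
Then $\sum_ip_i=n$ and $q=\mu(1-\varepsilon)=k-O(\sqrt{k\log k})$. By enlarging $c$, we may assume that $k$ is large.

The functions
$$\chi_L=\prod_{i\in L}\frac{\delta_i-p_i}{\sqrt{p_i(1-p_i)}}$$
are orthonormal under $\mathbb P$. We take the reproducing kernel at $I$,
$$f=\sum_{|L|\le k}\chi_L(I)\,\chi_L .$$
Up to flipping coordinates, this is the kernel behind [6, Eq. (5) and Theorem 23]. It satisfies
$$\mathbb E[f^2]=f(I)=\sum_{j=0}^k\binom Kj\Big(\frac\varepsilon{1-\varepsilon}\Big)^j .$$
Since $\mathbb P(S=I)=(1-\varepsilon)^K$, we get
$$\frac{\mathbb P(S=I)\,f(I)^2}{\mathbb E[f^2]}=\mathbb P\big(\mathrm{Bin}(K,\varepsilon)\le k\big)\ge1-e^{-(k-\mu)^2/(2k)}=1-\frac1k$$
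by Bernstein's inequality.

On the other hand, the first inequality in (5) with $s=1$ and Laplace's method give
$$\mathbb P(|S|=n)\le\frac{1+O(1/q)}{\sqrt{2\pi q}}.$$
Keeping only the contribution of $I$ to $\mathbb E_n[f^2]$, we arrive at
$$\beta_k(p)\ge\frac{1-1/k}{\mathbb P(|S|=n)}\ge\sqrt{2\pi q}\,\big(1-O(1/k)\big)=\sqrt{2\pi k}-O\big(\sqrt{\log k}\big).$$

**(b)** If $q<1$, the claim follows from $\beta_k(p)\ge1$. Otherwise let $m$ be the largest odd integer not exceeding $\min\{k,q\}$, so that $m\ge\min\{k,q\}/3$. Put
$$X=|S|-n,\qquad b=4\sqrt{mq},\qquad f=g_m(X/b).$$
Then $f$ has degree at most $k$ and $\mathbb E_n[f^2]=1$. It remains to bound $\mathbb E[f^2]$.

By (5) with $s=1$ and by (9),
$$\mathbb E\big[f^2\,\mathbf 1_{\{|X|\le b\}}\big]\le\frac1{\sqrt q}\Big(1+2\sum_{j\ge1}\min\Big\{1,\frac{b^2}{m^2j^2}\Big\}\Big)\le\frac{1+4b/m}{\sqrt q}\le\frac{17}{\sqrt m}.$$
For the remaining part, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb E[e^{uX}]\le e^{qu^2}$ for $|u|\le1$. Taking $u=\sqrt{m/q}$ and using $x^{2m}\le\big(2m/(eu)\big)^{2m}e^{u|x|}$, we obtain $\mathbb E[X^{2m}]\le2(4mq/e)^m$. Hence, again by (9),
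$$\mathbb E\big[f^2\,\mathbf 1_{\{|X|>b\}}\big]\le(2/b)^{2m}\,\mathbb E[X^{2m}]\le2e^{-m}\le\frac1{\sqrt m}.$$
Altogether $\beta_k(p)\ge\sqrt m/18\ge\frac1{32}\sqrt{\min\{k,q\}}$. ∎

**Proof of Corollary 4.** The condition on $\mathbb Q$ says that $\mathbb Q$ and $\mathbb P$ give the same expectation to all functions of degree at most $d$. If $\mathbb Q\ge w\,\mathbb P_n$, then $\mathbb E[h]\ge w\,\mathbb E_n[h]$ for all such $h\ge0$. So $w\le1/\gamma_d(p)$.

Conversely, let $w=1/\gamma_d(p)$. On the space of functions of degree at most $d$, the functional $\mathbb E-w\,\mathbb E_n$ is non-negative on all non-negative functions. By Farkas' lemma it is integration against a non-negative measure $\nu$ on the subsets of $[K]$. Then $\mathbb Q=\nu+w\,\mathbb P_n$ has the required inclusion probabilities, and testing with $h=1$ shows that it has total mass one. The remaining statements follow from Theorems 2 and 3(a). ∎

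## Appendix A. Norms inside the expectation

**Proof of Theorem 5.** We start with the upper bound. If $q<4$, Lemma 1 already gives the factor $\sqrt{10\pi}<6$. So assume $q\ge4$.

Let $a=1/(4d^2)$, and let $s_0<\dots<s_d$ be the extremal points of $\mathrm{Ch}_d$, transferred affinely from $[-1,1]$ to $[a,1]$. Lagrange interpolation in $s$ gives
$$M=T_0M=\sum_{j=0}^d c_j\,T_{s_j}M .$$
The coefficients $c_j$ alternate in sign, as do the values $\pm1$ of the transferred Chebyshev polynomial at the nodes. Therefore
$$\sum_j|c_j|=\mathrm{Ch}_d\Big(\frac{1+a}{1-a}\Big)=\cosh\Big(2d\operatorname{artanh}\frac1{2d}\Big)\le\cosh(\log3)=\frac53 .$$
For $s\in[0,1]$ the operator $T_s$ is an average, so $\|T_sM\|\le T_s\|M\|$. Using (2), (5) and $s_j\ge a$, we get
$$\mathbb E\big[\|M\|\,\mathbf 1_{\{|S|=n\}}\big]\le\sum_j|c_j|\,\mathbb E\big[\|M\|\cdot T_{s_j}\mathbf 1_{\{|S|=n\}}\big]\le\frac{5d}3\sqrt{\frac\pi{2q}}\;\mathbb E\|M\| .$$
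Lemma 1 now yields the factor $\frac{5\pi}3d\sqrt{1+1/q}$, which is at most $6d$ for $q\ge4$.

For the lower bound, a constant $M$ suffices when $d<4$. For $d\ge4$ we use the fact that the indicator of a single set can be approximated with degree of order $\sqrt K$, as in Nisan and Szegedy [10]. We place one such approximation on the diagonal for each set of size $n$.

Let $m=2\lfloor d/4\rfloor+1$, $K=m^2-1$, $n=K/2$ and $p_i=1/2$. Since $g_m$ is even,
$$u(x)=g_m\big(\sqrt{x/K}\big)^4$$
is a polynomial in $x$ of degree $2(m-1)\le d$. By (9) it satisfies $u(0)=1$ and $0\le u(j)\le j^{-2}$ for $1\le j\le K$. Define
$$M(S)=\operatorname{diag}\big(u(|S\triangle I|)\big)_{I\subseteq[K],\,|I|=n}.$$
This matrix is p.s.d., and it has degree at most $d$ because $|S\triangle I|$ is affine in $\delta$.

If $|S|=n$, the entry with $I=S$ shows that $\|M(S)\|=1$. Thus $\mathbb E_n\|M\|=1$. If $|S|\ne n$, then $|S\triangle I|\ge\big||S|-n\big|$ for every $I$ of size $n$, so $\|M(S)\|\le(|S|-n)^{-2}$. Each value of $|S|$ has probability at most $\sqrt{2/(\pi K)}$, and $\sqrt K\ge m-1\ge d/4$. Therefore
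$$\mathbb E\|M\|\le\Big(1+\frac{\pi^2}3\Big)\sqrt{\frac2{\pi K}}\le\frac{3.5}{\sqrt K}\le\frac{14}d .\qquad∎$$

## References

[1] S. Ruetz and K. Schnass. Bounds for matrices of inclusion probabilities in rejective sampling. arXiv:2212.09391.

[2] S. Ruetz and K. Schnass. Submatrices with non-uniformly selected random supports and insights into sparse approximation. *SIAM J. Matrix Anal. Appl.* 42, 2021. arXiv:2012.02082.

[3] J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.* 35, 1964.

[4] T. Cesari and R. Colomboni. Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex. arXiv:2607.13990, 2026.

[5] Y. Filmus and E. Mossel. Harmonicity and invariance on slices of the Boolean cube. *Probab. Theory Related Fields* 175, 2019. arXiv:1507.02713.

[6] I. Benjamini, O. Gurel-Gurevich and R. Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

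[7] R. Boppana, J. Håstad, C. H. Lee and E. Viola. Bounded independence versus symmetric tests. *ACM Trans. Comput. Theory* 11, 2019.

[8] A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probab. Theory Related Fields* 178, 2020.

[9] E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields.* Springer, 1997.

[10] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4, 1994.
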